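\documentclass[10pt,aps,pre,amsmath,amssymb,notitlepage]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{[\![#1]\!]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Marginal stability and the scaling laws of jamming out of equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The scaling laws of jamming are computed for equilibrium states but measured on states produced by a quench. The usual link between the two is the postulate that a quench stops at a marginally stable state. We prove this postulate for the non-convex perceptron, at every negative margin and for every protocol that depends smoothly on the disorder and on its own noise, gradient descent included. In the UNSAT phase, every minimum that such a protocol reaches has a gapless vibrational spectrum. Its number of contacts is an explicit function of energy and pressure, which gives the square-root law with its prefactor. At jamming, every state reached is isostatic, and its gap and force exponents obey $\gamma\le 1/(2+\theta)$. This is the reverse of Wyart's stability bound. If the state also resists collective rearrangements, we prove that $\gamma=1/(2+\theta)$. The proofs compare two nearby runs of the protocol and use no replica ansatz. They do not determine the value of $\theta$.
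\end{abstract}
\maketitle

\section{Introduction}

Repulsive spheres near jamming obey a small set of scaling laws. The packing is isostatic at the transition. Above it, the excess of contacts grows as the square root of the pressure and the energy grows as its square. The vibrational spectrum has a plateau that extends down to a frequency proportional to the excess of contacts~\cite{OSLN,WSNW}. At the transition, the densities of small gaps and weak forces behave as $h^{-\gamma}$ and $f^\theta$, with $\gamma=1/(2+\theta)$~\cite{Wy,CKPUZ}.

Franz and Parisi proposed the perceptron with negative margin as the simplest model of this behavior~\cite{FP}. Its spectrum was computed in~\cite{FPUZ}. Franz, Parisi, Sevelev, Urbani and Zamponi derived the scaling laws on both sides of the transition from its full replica symmetry breaking (fullRSB) solution~\cite{FPSUZ}. Parts of this picture have since been proved. Parisi and Zamponi deduced the exponent relation from the scaling equations~\cite{PZ}. A recent preprint establishes the gap and force laws, including the values of the exponents, for the equilibrium perceptron at margin $-1$~\cite{OAI}.

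These results concern equilibrium states. A simulation runs a local minimization from a random start, and has no reason to find a ground state. Yet it finds the same laws. The accepted explanation is marginal stability. Mechanical arguments indicate that a stable packing needs an excess of contacts at least of order $\sqrt p$~\cite{WSNW}, and needs $\gamma\ge1/(2+\theta)$~\cite{Wy}. One then postulates that the dynamics cannot do better than saturate these bounds~\cite{MW}.

The closest rigorous result is due to Huang and Sellke~\cite{HS}. They show that low-degree algorithms do not find gapped states of the Sherrington--Kirkpatrick model, and that Langevin dynamics does not find gapped minima of spherical spin glasses in zero field. For spherical models they leave open both a nonzero field and more general algorithms. The perceptron has the first difficulty built in. Its mean pattern acts as a field, and at positive margin the minimum is expected to be gapped~\cite{FPUZ}, so a proof must detect the sign of the margin. We know of no earlier dynamical proof of the nonlinear marginality expressed by $\gamma=1/(2+\theta)$.

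Here we prove both forms of marginality for the non-convex perceptron, at all negative margins and all constraint densities, for a large class of protocols.
\begin{enumerate}
\item Every minimum reached in the UNSAT phase has $c=(1+\sqrt\mu)^2$ contacts per degree of freedom, where $\mu$ is the spherical multiplier. Its density of states is exactly the one predicted in equilibrium (Theorem~\ref{th:unsat}).
\item Every jammed state reached is isostatic and satisfies $\gamma\le1/(2+\theta)$, in a scale-by-scale form that assumes no power law (Theorem~\ref{th:upper}).
\item The reverse inequality holds unless a small compression can be relaxed by a small collective rearrangement (Theorem~\ref{th:lower}).
\end{enumerate}
The first two results hold without further hypotheses for gradient descent with weak noise. The third carries a stability hypothesis, as does Wyart's argument.

The method is to run the protocol on correlated samples, tuned so that the outputs lie at a prescribed small distance. Such runs fan out in many orthogonal directions, and this limits how many gaps can stay still. The use of correlated runs comes from the overlap gap literature, in particular~\cite{HS,HS2}. Our bound on the gaps is a one-step relative of the variance budget in~\cite{MZ,HSS}. We combine it with a dual bound on the forces and with a virial identity that carries the sign of the margin.

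Sec.~\ref{sec:def} defines the protocols, and Sec.~\ref{sec:basic} derives the relations between two nearby runs. Sec.~\ref{sec:unsat} treats the UNSAT phase and Sec.~\ref{sec:jam} the jamming point. The appendices contain the Gaussian comparison argument and the analysis of gradient descent.

\section{The perceptron out of equilibrium}\label{sec:def}

\subsection{Gaps, forces and pressure}

Let $\Xi$ be an $M\times N$ matrix with independent $\mathcal N(0,1/N)$ entries and rows $\xi_j$, with $M/N\to\alpha>0$. In both $\R^N$ and $\R^M$ we write $\ip ab=N^{-1}\sum_i a_ib_i$ and $\|a\|^2=\ip aa$. A configuration is a vector $X\in\R^N$ with $\|X\|=1$. At margin $\sigma\le0$, its gaps, energy, forces and pressure are
\begin{equation}
h=\Xi X-\sigma\one,\qquad e=e_\sigma(X)=\tfrac12\|h_-\|^2,\qquad f=h_-,\qquad p=\ip f\one ,
\end{equation}
where $h_\pm=\max(\pm h,0)$. This pressure is $\alpha$ times that of~\cite{FPSUZ}. A stationary point on the sphere satisfies
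\begin{equation}\label{eq:mu}
\Xi^Tf+\mu X=0,\qquad \mu=-\ip f{\Xi X}=2e+|\sigma|p .
\end{equation}
Counting as contacts all the gaps below a tolerance $\eta$, the Hessian is
\begin{equation}
\mathcal H_\eta=\sum_{j:\,h_j\le\eta}\xi_j\xi_j^T-\mu I .
\end{equation}

\subsection{Protocols}

Let $\omega$ be a standard Gaussian vector of any finite dimension, which holds the initial condition and the noise. Put $W=(\sqrt N\,\Xi,\omega)$.

\begin{definition}\label{def:prot}
A \emph{protocol} is a sequence of maps $W\mapsto(X,f)\in\R^N\times[0,\infty)^M$ with two properties.

(i) The Lipschitz constant, for the unnormalized Euclidean norms, is $L_N=o(\sqrt N)$.

(ii) In probability, $\|X\|\to1$, $\ip f\one\to p>0$, $\|f\|$ has a finite limit, and $\|\Xi^Tf+\mu X\|\to0$ for a constant $\mu$.
\end{definition}

A map that is Lipschitz on an event of probability $1-o(1)$ is admitted through its Kirszbraun extension. A step of gradient descent or of a discretized Langevin dynamics multiplies the Lipschitz constant by a bounded factor. Such dynamics may therefore run for a number of steps up to a small multiple of $\log N$. Nothing is assumed about the energy reached.

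Inner products built from $X$, $f$ and the Gaussian matrices have gradients of order $(1+L_N)/\sqrt N$ in mean square. By the Gaussian Poincar\'e inequality they are \emph{self-averaging}: they differ from their means by $o(1)$. The same holds for empirical averages of Lipschitz functions, and all moments of $\|X\|$ and $\|f\|$ are bounded. Passing to a subsequence, we have a deterministic limit
\begin{equation}
\frac1N\sum_{j=1}^M\delta_{(h_j,f_j)}\longrightarrow\Pi ,\qquad c=\Pi(h\le0).
\end{equation}
The measure $\Pi$ has mass $\alpha$, and $c$ is the isostaticity index. Our results hold for every such limit.

\begin{definition}
A protocol is \emph{harmonic} if $\|f-h_-\|\to0$. In that case $e$ denotes the limiting energy, and $\mu=2e+|\sigma|p$. A harmonic protocol \emph{reaches minima} if, for every $\eta>0$, the matrix $\mathcal H_\eta$ has $o(N)$ eigenvalues below $-\eta$.

A protocol is \emph{jamming} if $\sigma<0$, $p=1$, $\|h_-\|\to0$, $\ip f{h_+}\to0$ and $c\ge1$. In that case $f$ is the vector of scaled forces, and $\mu=|\sigma|$.
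\end{definition}

An exact local minimum satisfies the condition on $\mathcal H_\eta$. The condition $c\ge1$ is Maxwell's count for rigidity. The standard quench at constant pressure provides examples of each kind.

\begin{proposition}\label{prop:gd}
Let $\alpha>2$ and let $p>0$ be small. Along a subsequence, gradient descent on $e_\sigma(X)-p\sigma$ in the variables $(X,\sigma)$, started at random and stopped at a suitable time, is a harmonic protocol with a negative limiting margin. With weak random kicks and a vanishing rounding of the force law, it reaches minima. Letting $p\to0$ slowly and dividing the forces by $p$ then gives a jamming protocol.
\end{proposition}

The proof is in Appendix~\ref{app:gd}.

\section{Two nearby runs and the basic equations}\label{sec:basic}

In this section the protocol is harmonic or jamming.

\subsection{Fixing the distance}

For $\eps\in[0,1]$, split the input into independent standard Gaussian parts:
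\begin{equation}
W=\sqrt{1-\eps}\,W^0+\sqrt\eps\,W^1,\qquad \Xi=\sqrt{1-\eps}\,\Xi^0+\sqrt\eps\,Z .
\end{equation}
A bar or a subscript $0$ denotes conditioning on $W^0$, so that $\bar X=\E_0X$. A prime denotes a second run with the same $W^0$ and an independent $W^1$. Conditional means are Lipschitz in $W^0$, so self-averaging extends to them.

Put $x=X-\bar X$ and $\tau=\E\|x\|^2$. If $w_n$ is the weight of degree $n$ in the Hermite expansion of $X$, then
\begin{equation}\label{eq:herm}
\tau=\sum_nw_n[1-(1-\eps)^n],\qquad
\E\|X(W^0)-\bar X\|^2=\sum_nw_n[1-(1-\eps)^{n/2}]^2\le\tau .
\end{equation}
Thus $\tau$ is continuous and concave in $\eps$, and vanishes at $\eps=0$.

The value of $\tau$ at $\eps=1$ stays away from zero as $N\to\infty$. Otherwise, along a subsequence, $X=X_*+o(1)$ for a deterministic $X_*$, and the gaps are asymptotically Gaussian. For a jamming protocol this contradicts $\|h_-\|\to0$. For a harmonic one, $f$ is asymptotically a function of $\Xi X_*$. The component of $\Xi^Tf$ orthogonal to $X_*$ then has norm $\|f\|+o(1)$, which contradicts force balance.

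For each small $u>0$ we can therefore choose $\eps=\eps_N$ so that
\begin{equation}
\tau=u^2,\qquad \eps\le C\tau .
\end{equation}
We fix $u$, send $N\to\infty$ along a subsequence on which all scalars converge, and omit terms that vanish in this limit. The constants in $C$, $O(\cdot)$ and $\lesssim$ may depend on the protocol but not on $u$. We write $o_u(1)$ for a quantity that tends to zero with $u$. For a vector $Y$ indexed by the constraints, $\av Y=N^{-1}\sum_j\E Y_j$, and $\av{\cdot}$ of an event is that of its indicator.

We have $\|\bar X\|^2=1-\tau$ and $\|\bar f\|\ge p/\sqrt\alpha$. Define
\begin{equation}
a=\frac{Z\bar X}{\|\bar X\|},\quad b=\frac{Z^T\bar f}{\|\bar f\|},\quad s=\E\ip bx,\quad
v^2=\E\|f-\bar f\|^2,\quad t=\tau+\eps,\quad r=\frac{\eps+s^2}{t}.
\end{equation}
The vectors $a$ and $b$ are standard Gaussian and independent of $W^0$. Since $s^2\le\tau$, we have $r\in[0,1]$. Expanding $\Xi X$ and $\Xi^Tf$, and using force balance and the boundedness of operator norms, gives in norm
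\begin{equation}\label{eq:exp}
h-\bar h=\Xi^0x+\sqrt\eps\,a+O(\tau),\qquad
(\Xi^0)^T(f-\bar f)=O(u),\qquad
\Xi^0\bar X-\sigma\one=\bar h+O(\eps+\sqrt{\eps\tau}).
\end{equation}

From now on we modify $h$ and $f$ by $o(1)$ in mean square so that the contact conditions are exact. In the harmonic case we put $f=h_-$. In the jamming case we replace $h$ by $h_+$ and set the smaller of $h_j,f_j$ to zero, so that $h_jf_j=0$. In both cases we then set to zero the gaps in $(0,\eta_N]$, with $\eta_N\to0$ so slowly that $\av{h\le0}\to c$. These changes affect neither $\Pi$ nor any limiting second moment. Self-averaging is applied before making them.

\subsection{Gaussian couplings}

The first lemma says that gaps fluctuate like Gaussian variables, up to a correction with a limited total variance. It also gives a dual statement for the forces.

\begin{lemma}\label{lem:coupling}
On an extension of the probability space there are standard Gaussian variables $B_j$ and $\tilde B_j$, each independent of $W^0$, such that
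\begin{equation}\label{eq:coupling}
h-\bar h=\sqrt t\,(B+U),\qquad \av{U^2}^{1/2}\le\sqrt{1-r}+O(u),\qquad
\av{(f-\bar f)\tilde B}\ge v-O(u).
\end{equation}
\end{lemma}

No independence between different $j$ is claimed. The proof is in Appendix~\ref{app:coupling}.

\subsection{A virial identity}

\begin{lemma}\label{lem:virial}
$-\av{(f-\bar f)(h-\bar h)}=\mu t+2\sqrt\eps\,\|\bar f\|\,s+O(\sqrt\eps\,uv)$.
\end{lemma}

\begin{proof}
The left side equals $\E\ip{\bar f}{\Xi X}-\E\ip f{\Xi X}$. Force balance gives $\E\ip f{\Xi X}=-\mu$ and $\E\ip f{\Xi\bar X}=-\mu(1-\tau)$. The contributions of $\Xi^0$ to $\E\ip{\bar f}{\Xi X}$ and to $\E\ip f{\Xi\bar X}$ coincide. Hence the left side is
\[
\mu\tau+\sqrt\eps\,\E\ip{\bar f}{Zx}-\sqrt\eps\,\E\ip f{Z\bar X}.
\]
Since $\E[Z\,|\,W]=\sqrt\eps\,\Xi$, we have $\sqrt\eps\,\E\ip f{ZX}=-\eps\mu$. Substituting $\bar X=X-x$ gives $\mu t+\sqrt\eps\,\E\ip{f+\bar f}{Zx}$. Finally write $f+\bar f=2\bar f+(f-\bar f)$.
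\end{proof}

\subsection{Motion of the contacts}

\begin{lemma}\label{lem:motion}
Let $\Omega=\{h\le0,\ h'\le0\}$. Then
\begin{equation}
\left(\frac{\av{(h-h')^2\one_\Omega}}{2t}\right)^{1/2}\ge\sqrt c-\sqrt{1-r}-o_u(1).
\end{equation}
\end{lemma}

\begin{proof}
Put $\pi_j=\PP_0(h_j\le0)$, so that $\av\pi=c$. By~\eqref{eq:exp}, $\av{(h-h')^2}\lesssim u^2$. Chebyshev's inequality gives
\[
\av{\pi(1-\pi)}=\av{h\le0<h'}\le\Pi(0<h\le\sqrt u)+O(u)=o_u(1).
\]
So $\Omega$ differs by a mass $o_u(1)$ from the set $\{\pi>1/2\}$, which depends only on $W^0$ and has mass $c+o_u(1)$. Construct the couplings of the two runs independently given $W^0$. Then $\av{(B-B')^2\one_\Omega}=2c+o_u(1)$ and $\av{(U-U')^2}\le2\av{U^2}$. The claim follows from $h-h'=\sqrt t\,(B-B'+U-U')$ and the triangle inequality.
\end{proof}

\section{The UNSAT phase}\label{sec:unsat}

\begin{theorem}\label{th:unsat}
Let $\sigma\le0$. Every harmonic protocol satisfies $\sqrt c\le1+\sqrt\mu$. If it reaches minima, then
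\begin{equation}\label{eq:main}
c=\left(1+\sqrt\mu\right)^2,\qquad \mu=2e+|\sigma|p .
\end{equation}
In that case, for $\eta_N\to0$ slowly enough, the square roots of the eigenvalues of $\mathcal H_{\eta_N}$ have the limiting density
\begin{equation}\label{eq:dos}
\mathcal D(\nu)=\frac{\nu^2\sqrt{4\sqrt c-\nu^2}}{\pi\,(\nu^2+\mu)},\qquad 0\le\nu\le2c^{1/4}.
\end{equation}
If also $e\le1/32$, then, with constants depending only on $\alpha$,
\begin{equation}\label{eq:laws}
e\asymp p^2,\qquad c-1=2\sqrt{|\sigma|p}+O(p).
\end{equation}
\end{theorem}

The spectrum is gapless. It grows as $\nu^2$ below $\nu_*=\sqrt\mu=\sqrt c-1$ and, near jamming, has a plateau above $\nu_*$. Eqs.~\eqref{eq:main} and~\eqref{eq:dos} are the fullRSB predictions of~\cite{FPUZ,FPSUZ}, where $\mu=1/\chi^2$. Different protocols may reach different energies, but all of them lie on the surface~\eqref{eq:main}.

\subsection{No protocol is more than marginally stable}

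Since $f=h_-$, the product $(f-f')(h'-h)$ is nonnegative and equals $(h-h')^2$ on $\Omega$. Also $v\lesssim u$ and $\|\bar f\|\le\sqrt{2e}$. Lemma~\ref{lem:virial} and the bound $2\sqrt\eps\,s\le\eps+s^2=rt$ give
\[
\frac{\av{(h-h')^2\one_\Omega}}{2t}\le-\frac{\av{(f-\bar f)(h-\bar h)}}t\le\mu+\sqrt{2e}\,r+O(u).
\]
We insert this in Lemma~\ref{lem:motion} and bound each square root by its tangent at $r=0$:
\begin{equation}\label{eq:key}
\sqrt c\le\sqrt{1-r}+\sqrt{\mu+\sqrt{2e}\,r}+o_u(1)
\le1+\sqrt\mu-\frac r2\left(1-\sqrt{\frac{2e}\mu}\right)+o_u(1).
\end{equation}
For $\sigma\le0$ we have $\mu\ge2e$. Letting $u\to0$ proves $\sqrt c\le1+\sqrt\mu$.

This is the only step of the bound that uses the sign of $\sigma$. For $\sigma>0$ one has $\mu<2e$, and the argument fails. It therefore singles out the same line $\sigma=0$ as the de Almeida--Thouless calculation of~\cite{FPSUZ}.

\subsection{The vibrational spectrum}

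Let $\Xi_{\mathcal C}$ be the submatrix formed by a fixed set $\mathcal C$ of rows. By the Hoffman--Wielandt inequality, the empirical average of a Lipschitz function of its singular values is $O(1/N)$-Lipschitz in $\sqrt N\,\Xi$. Its deviations therefore have probability $e^{-\Theta(N^2)}$. A union bound shows that the Marchenko--Pastur law holds simultaneously for all $2^M$ sets $\mathcal C$; compare~\cite{Su}.

If $|\mathcal C|/N\to c'$, the spectrum of $\Xi_{\mathcal C}^T\Xi_{\mathcal C}$ thus has limiting density $\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}/(2\pi\lambda)$, with $\lambda_\pm=(\sqrt{c'}\pm1)^2$. There is also an atom at zero if $c'<1$.

Apply this to $\mathcal C=\{j:h_j\le\eta\}$ and let $\eta\downarrow0$. Since $\mu>0$, a protocol that reaches minima has $c\ge1$ and $(\sqrt c-1)^2\ge\mu$. This proves~\eqref{eq:main}. Shifting the law by $\mu=\lambda_-$ and putting $\lambda-\mu=\nu^2$ gives~\eqref{eq:dos}.

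\subsection{Energy, pressure and contacts near jamming}

On contacts $|(\Xi X)_j|\ge|\sigma|$. Since $c\ge1$ and $\|\Xi X\|\le1+\sqrt\alpha$, it follows that $|\sigma|\le1+\sqrt\alpha$. The Cauchy--Schwarz inequality gives $p^2\le2ce\le2\alpha e$.

For the converse, let $T=\{z\ge0:\|z\|=1,\ \ip z\one\le\kappa_1\}$ and let $g\in\R^M$ be standard Gaussian. Then $\sup_T\ip gz\le R_0\kappa_1+\|(g-R_0)_+\|$. The mean of this bound is below $1/4$ for suitable $R_0$ and $\kappa_1$ depending on $\alpha$. By Gordon's inequality~\eqref{eq:gordon} and Gaussian concentration, $\|\Xi^Tz\|\ge1/2$ on $T$ with probability tending to one.

Hence either $\|f\|\le p/\kappa_1$, or $\|f\|\le2\mu=2\|f\|^2+2|\sigma|p$. When $\|f\|\le1/4$, both cases give $\|f\|=O(p)$. Thus $e\asymp p^2$ and $\sqrt\mu=\sqrt{|\sigma|p}+O(p)$, which proves~\eqref{eq:laws}. \qed

\section{Critical properties at jamming}\label{sec:jam}

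For a jamming protocol, define the cumulative gap and force distributions and the function $\Lambda$ by
\begin{equation}
C_h(u)=\Pi(0<h\le u),\qquad C_f(\phi)=\Pi(h=0,\ f\le\phi),\qquad
\Lambda(u)=\inf_{\phi>0}\left[C_f(\phi)+\frac u\phi\right].
\end{equation}
The meaning of $\Lambda$ comes from Wyart's argument. Opening the contacts weaker than $\phi$ by an amount $u$ costs about $\phi\,C_f(\phi)\,u$, while the curvature of the sphere returns about $u^2$. The two balance when about $\Lambda(u)N$ contacts open.

We will use that $\Lambda(\lambda u)\le\lambda\Lambda(u)$ for $\lambda\ge1$. Also $\Lambda(u)\ge u/2$ for $u\le1$, because $C_f(2)\ge1/2$ by Markov's inequality.

\begin{theorem}\label{th:upper}
Every jamming protocol is isostatic, $c=1$, and for all small $u$
\begin{equation}
C_h(u)\le C\log^4(1/u)\,\Lambda(u).
\end{equation}
\end{theorem}

Force balance shows that a compression $\sigma\to\sigma+\delta$ cannot be relaxed by a move shorter than $\sqrt{2\delta/|\sigma|}$. Stability asks that this remain so for somewhat longer moves.

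\begin{definition}\label{def:stable}
A jamming protocol is \emph{collectively stable} if there is $\kappa_0>0$ with the following property. For every small $\delta>0$, with probability tending to one, every configuration $\hat X$ with $\|\hat X-X\|\le4\sqrt{\delta/|\sigma|}$ has $e_{\sigma+\delta}(\hat X)\ge\kappa_0\delta^2$.
\end{definition}

\begin{theorem}\label{th:lower}
A collectively stable jamming protocol satisfies, for all small $u$,
\begin{equation}
\Lambda(u)\le C\log^8(1/u)\,[\,C_h(u)+u\,].
\end{equation}
\end{theorem}

If $C_f(\phi)=\phi^{1+\theta+o(1)}$ with $\theta>-1$, then $\Lambda(u)=u^{(1+\theta)/(2+\theta)+o(1)}$. Theorem~\ref{th:upper} then says that a gap law $C_h(u)=u^{1-\gamma+o(1)}$ must have $\gamma\le1/(2+\theta)$. For a collectively stable protocol, the two theorems show that the gap exponent exists and equals
\begin{equation}
\gamma=\frac1{2+\theta}.
\end{equation}

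\subsection{Isostaticity}

At jamming, the left side in Lemma~\ref{lem:motion} vanishes. So $\sqrt c\le\sqrt{1-r}+o_u(1)$. Since $c\ge1$, we get
\begin{equation}\label{eq:iso}
c=1,\qquad r=o_u(1),\qquad \eps=o_u(1)\,\tau .
\end{equation}
In particular $u\le\sqrt t\le2u$. Since $h_jf_j=0$, Lemma~\ref{lem:virial} becomes
\begin{equation}\label{eq:work}
\av{f\bar h}=-\av{(f-\bar f)(h-\bar h)}=|\sigma|u^2\,(1+o_u(1)).
\end{equation}
By the Cauchy--Schwarz inequality this also gives $v\gtrsim u$.

\subsection{The gap distribution}

Put $R=\log(1/u)$. Gaussian tails beyond any fixed multiple of $R$ contribute $O(u)$. For each constraint define
\begin{equation}
y=h/\sqrt t\ge0,\qquad \pi=\PP_0(y=0),\qquad k=\E_0U^2,\qquad S=\{\bar y\le1/(12R)\}.
\end{equation}
Then $y=\bar y+B+U$, $\av\pi=1$ and $\av k\le1+O(u)$. The set $S$ consists of the nearly frozen constraints. The central quantity is the number of contacts of one run that are open in an average nearby run:
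\begin{equation}
D=\av{\pi\min(1,\bar y)},\qquad m=RD+u .
\end{equation}
Separating the contacts with $f\le\phi$ from the others and using~\eqref{eq:work}, we get $D\le C_f(\phi)+Cu/\phi$ for every $\phi$. Therefore
\begin{equation}\label{eq:mup}
m\lesssim R\,\Lambda(u).
\end{equation}

Next we show that the frozen contacts use up almost all of $\av k$. We have $k=1+\E_0y^2-\bar y^2-2\E_0[yB]$ and $yB\le Ry+y^2/4+(B-R)_+^2$. On $S$ we also have $\bar y^2+2R\bar y\le3R\bar y\le3R\pi\bar y+(1-\pi)/4$. Hence on $S$
\[
k-\pi\ge\tfrac34(1-\pi)+\tfrac12\E_0y^2-3R\pi\bar y-O(u).
\]
On $S^c$ we have $\pi\le12R\,\pi\min(1,\bar y)$. Summing over constraints and using $\av{k-\pi}\le Cu$ gives
\begin{equation}\label{eq:budget}
\av{(1-\pi)\one_S}+\av{y^2\one_S}+\av{k\one_{S^c}}+\av{\pi\one_{S^c}}\lesssim m .
\end{equation}

A nonnegative variable cannot often be small without departing from a Gaussian.

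\begin{lemma}\label{lem:small}
Let $Y=y_0+B+U\ge0$, where $y_0\ge0$ is constant and $B$ is standard Gaussian. Then $\PP(Y\le1/R)\le CR^2\,\E U^2+O(u)$.
\end{lemma}

\begin{proof}
Let $\Phi$ be the Gaussian distribution function. If $Y\le1/R$, then $B\le2/R-y_0$ or $|U|\ge1/R$. The second event has probability at most $R^2\E U^2$. The first has probability $O(u)$ if $y_0>R$. If $y_0\le R$, then $\Phi(2/R-y_0)\le C\,\Phi(-1/R-y_0)$. Since $Y\ge0$, the event $B\le-1/R-y_0$ forces $U\ge1/R$, and so has probability at most $R^2\E U^2$.
\end{proof}

Apply the lemma conditionally on $W^0$ to the constraints in $S^c$. With~\eqref{eq:budget} and~\eqref{eq:mup},
\[
C_h\!\left(\frac u{2R}\right)\le\av{0<y\le1/R}\le\av{(1-\pi)\one_S}+CR^2\av{k\one_{S^c}}+O(u)\lesssim R^2m\lesssim R^3\Lambda(u).
\]
Since $\Lambda(u)\le2R\,\Lambda(u/2R)$, Theorem~\ref{th:upper} follows. \qed

\subsection{The force distribution}

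We now prove a converse of~\eqref{eq:mup}, again without assuming stability:
\begin{equation}\label{eq:mlow}
\Lambda(u)\lesssim R^4m .
\end{equation}
Put $z=f/v=\bar z+\tilde B+\tilde U$ and $\tilde k=\E_0\tilde U^2$. By Lemma~\ref{lem:coupling},
\begin{equation}\label{eq:dual}
\av{\tilde k}=1+\alpha-2\av{z\tilde B}\le\alpha-1+Cu/v .
\end{equation}
For any standard Gaussian $g$ independent of $W^0$,
\begin{equation}\label{eq:cov}
|\Cov_0(z,g)|^2\le2\Var_0(z)\,(R^2\pi+Cu).
\end{equation}
For $\pi>1/2$ this is immediate. For $\pi\le1/2$, recall that $z$ vanishes outside $\{y=0\}$. Thus $\E_0z^2\le2\Var_0z$, and $(\E_0[zg])^2\le\E_0z^2\;\E_0[g^2;y=0]$ gives the claim.

It follows that $\tilde k\ge1+\frac12\Var_0z-4R^2\pi-O(u)$. We sum this over $S^c$. By~\eqref{eq:budget} and $c=1$, the mass of $S^c$ is at least $\alpha-1-Cm$. Comparing with~\eqref{eq:dual} gives
\begin{equation}\label{eq:dbudget}
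\av{\tilde k\one_S}+\av{\Var_0(z)\one_{S^c}}\lesssim\tilde m,\qquad \tilde m=R^2m+u/v .
\end{equation}
Lemma~\ref{lem:small}, applied to $z$ on $S$, yields
\begin{equation}\label{eq:weak}
C_f\!\left(\frac v{2R}\right)\le\av{\pi\one_{S^c}}+CR^2\av{\tilde k\one_S}+O(u)\lesssim R^2\tilde m .
\end{equation}

It remains to bound $u/v$. Eq.~\eqref{eq:work} gives $u/v\lesssim\av{|\Cov_0(y,z)|}$. On $S$ we write
\[
|\Cov_0(y,z)|=|\E_0[y\tilde B]+\E_0[y\tilde U]|\le R\bar y+\E_0y^2+O(u)+(\tilde k\,\E_0y^2)^{1/2},
\]
and note that $R\bar y\le R\pi\bar y+(1-\pi)$ there. On $S^c$ we write $\Cov_0(y,z)=\Cov_0(B,z)+\Cov_0(U,z)$ and use~\eqref{eq:cov} for the first term. The Cauchy--Schwarz inequality, with~\eqref{eq:budget} and~\eqref{eq:dbudget}, then gives
\[
\frac uv\lesssim R\sqrt{m\tilde m}\le R^2m+R\sqrt{m\,u/v}.
\]
Hence $u/v\lesssim R^2m$ and $\tilde m\lesssim R^2m$. Taking $\phi=v/2R$ in the definition of $\Lambda$ and using~\eqref{eq:weak} proves~\eqref{eq:mlow}.

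Eqs.~\eqref{eq:mup} and~\eqref{eq:mlow} have a consequence of their own. When $\theta$ exists, every jamming protocol has
\begin{equation}
D=\tau^{(\kappa-1)/\kappa+o(1)},\qquad \kappa=2-\frac2{3+\theta}.
\end{equation}
In the fullRSB solution, $(1-q)^{(\kappa-1)/\kappa}$ is the mass of the matching region at overlap $q$, with the same relation between $\kappa$ and $\theta$~\cite{FPSUZ}.

\subsection{Collective rearrangements}

We prove that collective stability implies, for a large constant $C_1$ and all small $u$,
\begin{equation}\label{eq:Dup}
D\le C_1R\,[\,C_h(2R^2u)+u\,].
\end{equation}
With~\eqref{eq:mlow} this gives $\Lambda(u)\lesssim R^6[C_h(2R^2u)+u]$. Theorem~\ref{th:lower} then follows from $\Lambda(2R^2u)\le2R^2\Lambda(u)$.

Suppose that~\eqref{eq:Dup} fails at some small $u$. We construct a rearrangement for the sample $\Xi^0$. It starts from $\bar X$, where weak contacts are open, and follows the edge walk of Lovett and Meka~\cite{LM}.

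\emph{The walk.} For a set $\mathcal C$ of at most $(1-u)N$ rows of $\Xi^0$, let $P$ project on their orthogonal complement, of dimension $d\ge uN$. Call a row $j\notin\mathcal C$ exceptional if $N|P\xi_j^0|^2>2d$, where $|\cdot|$ is the Euclidean norm. Given the rows in $\mathcal C$, these events are independent and have probability at most $e^{-d/7}$. By a union bound, with probability tending to one no $\mathcal C$ has more than $\sqrt N$ exceptional rows.

Start from $\zeta=0$, and let $\mathcal C$ be the current set of zero coordinates of $\bar h+\Xi^0\zeta$. Let $\zeta$ perform a Brownian motion in the subspace orthogonal to $\bar X$, to the rows in $\mathcal C$ and to the exceptional rows. If this subspace has dimension $d'$, take the variance per direction and per unit time to be $N/d'$. Update the subspace whenever $\mathcal C$ grows. Stop at time $4\tau$, or earlier if $|\mathcal C|\ge(1-u)N$.

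Each coordinate of $\bar h+\Xi^0\zeta$ is a nonnegative continuous martingale, absorbed at zero, with variance rate at most $2d/d'\le3$. Moreover $\|\zeta\|^2$ equals the elapsed time up to $o(1)$, since its martingale part has variance $O(1/N)$.

\emph{The number of absorbed constraints.} In units of $\sqrt t$, a coordinate starts at $\bar y$ and has quadratic variation at most $12$. It is therefore absorbed with probability at most $e^{-\bar y^2/24}$. If $\bar y\le1$, the martingale property and the same Gaussian tail bound give $\bar y\le(1+R)\,\PP(\text{survival})+O(u)$. So in all cases the survival probability is at least $c_0\min(1,\bar y)/R-O(u)$, for an absolute constant $c_0>0$.

We weight these bounds by $\pi$ and $1-\pi$, and use $\av\pi=1$. At the end of the walk,
\[
\frac{\E|\mathcal C|}N\le1-\frac{c_0D}R+\av{y>0,\ \bar y\le R}+O(u).
\]
If $y>R^2$, $\bar y\le R$ and $|B|\le R$, then $|U|\ge R^2/2$. By~\eqref{eq:budget},
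\[
\av{y>0,\ \bar y\le R}\le C_h(2R^2u)+CR^{-4}\left(\av{y^2\one_S}+\av{k\one_{S^c}}\right)+O(u)
\le C_h(2R^2u)+\frac{CD}{R^3}+O(u).
\]
Since~\eqref{eq:Dup} fails, $\E|\mathcal C|/N\le1-2u$ for large $C_1$. By Markov's inequality, the walk reaches time $4\tau$ with probability at least $u$.

\emph{The gain.} On that event $\|\bar X+\zeta\|^2=1+3\tau$. Put $\hat X=(\bar X+\zeta)/\|\bar X+\zeta\|$. By~\eqref{eq:exp}, \eqref{eq:iso} and self-averaging,
\[
\Xi^0\hat X\ge\frac{\sigma}{\sqrt{1+3\tau}}\,\one+\text{a vector of norm }o_u(1)\,\tau .
\]
For $\delta=|\sigma|\tau$ and small $u$ we have $\sigma/\sqrt{1+3\tau}\ge\sigma+\delta$. Thus $e_{\sigma+\delta}(\hat X)=o_u(1)\,\delta^2$ for the sample $\Xi^0$. By~\eqref{eq:herm},
\[
\|\hat X-X(W^0)\|\le3u+O(u^2)\le4\sqrt{\delta/|\sigma|}.
\]
The input $W^0$ has the same law as $W$, and this event has probability bounded away from zero as $N\to\infty$. For small $u$ this contradicts Definition~\ref{def:stable}. This proves~\eqref{eq:Dup} and Theorem~\ref{th:lower}. \qed

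\section{Conclusions}

For the non-convex perceptron, marginal stability follows from force balance and from the smooth dependence of a quench on its input. In the UNSAT phase this fixes the number of contacts and the whole vibrational spectrum in terms of $\mu$ (Sec.~\ref{sec:unsat}). At jamming it gives isostaticity and the inequality $\gamma\le1/(2+\theta)$, which becomes an equality for collectively stable states (Sec.~\ref{sec:jam}). This explains why the scaling relations found in equilibrium in~\cite{FPSUZ} are also seen far from it.

Several questions remain open. We have not proved that any particular dynamics is collectively stable. We have not proved that the force distribution is a power law out of equilibrium, nor that $\theta$ takes the equilibrium value $0.4231\ldots$~\cite{CKPUZ,OAI}. That would require matching the couplings of Lemma~\ref{lem:coupling} across scales, whereas we use one scale at a time. Our protocols also exclude activated dynamics on times that grow quickly with $N$. Finally, the virial identity needs little more than force balance and Gaussian disorder, and it would be interesting to apply it to other continuous constraint satisfaction problems.

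\appendix

\section{Derivation of the Gaussian couplings}\label{app:coupling}

\subsection{Many orthogonal directions}

Let $A$ have independent $\mathcal N(0,1/N)$ entries and $O(N)$ rows and columns. We use Gordon's inequality~\cite{Go,TOH} in the following form. Let $(x,y)$ range over a compact set with $\|x\|=1$, let $\psi$ be continuous, and let $g,g'$ be independent standard Gaussian vectors. Then
\begin{equation}\label{eq:gordon}
\E\min_{(x,y)}\max_{\|z\|=1}\left[\ip z{Ax}+\psi(x,y,z)\right]\ge
\E\min_{(x,y)}\max_{\|z\|=1}\left[\ip zg+\ip{g'}x+\psi(x,y,z)\right].
\end{equation}
Write $w(T)=\E\sup_{x\in T}\ip{g'}x$.

\begin{lemma}\label{lem:frames}
Let $a^i$ and $b^i$ be standard Gaussian vectors in the target and source spaces of $A$, independent of each other and of $A$. Fix a deterministic family of at most $e^{CN}$ pairs $(T,Y)$ of nonempty compact sets, with $T$ in the unit sphere of the source and $Y$ in the target. For bounded $\vartheta,\beta$ and for $\eta>0$, there is $K$ such that the following holds with probability tending to one. For every pair $(T,Y)$ and all $x^1,\dots,x^K\in T$ with $|\ip{x^i}{x^l}|\le1/K$ for $i\ne l$,
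\begin{equation}\label{eq:frames}
\frac1K\sum_{i=1}^K\left[\dist(Ax^i+\vartheta a^i,Y)-\beta\ip{b^i}{x^i}\right]
\ge\E\dist(\sqrt{1+\vartheta^2}\,g,Y)-\sqrt{1+\beta^2}\,w(T)-\eta .
\end{equation}
\end{lemma}

\begin{proof}
Fix a pair and minimize the left side over the allowed tuples. Minimizing each term separately can only decrease the result. By~\eqref{eq:gordon}, the mean of the minimum is therefore at least the right side plus $\eta$.

The Gram matrix of an allowed tuple has norm at most $2$. So the minimum is a Lipschitz function of $(\sqrt NA,(a^i),(b^i))$, with squared constant at most $(2+\vartheta^2+\beta^2)/(KN)$. A downward deviation of size $\eta$ has probability at most $\exp[-KN\eta^2/(4+2\vartheta^2+2\beta^2)]$. For large $K$ this beats the number of pairs.
\end{proof}

\subsection{A finite family of test functions}

For a law $\nu$ on $\R$ with second moment $m_2(\nu)$, let $\varrho(\nu)=\E[YB]\ge0$, where $Y\sim\nu$ is coupled monotonically to a standard Gaussian $B$. Cut the line into $J$ intervals of equal Gaussian probability. Let $g_1<\dots<g_J$ be the means of $B$ on these intervals, and let $B^{(J)}$ be the corresponding rounding of $B$. For $\kappa\in\R^J$ put
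\[
\psi_\kappa(y)=\max_l\,(g_ly-\kappa_l)+\frac1J\sum_l\kappa_l .
\]
For a choice $\kappa=(\kappa^1,\dots,\kappa^M)$ and $y\in\R^M$, put $\Psi_\kappa(y)=N^{-1}\sum_j\psi_{\kappa^j}(y_j)$. This function is $O(g_J)$-Lipschitz for $\|\cdot\|$.

Given $\eta$ and $C_0$, there are $J$ and a finite set $\mathcal K\subset\R^J$ with the following properties.

(a) If $N^{-1}\sum_jm_2(\nu_j)\le C_0$, some $\kappa\in\mathcal K^M$ satisfies $N^{-1}\sum_j\int\psi_{\kappa^j}d\nu_j\le N^{-1}\sum_j\varrho(\nu_j)+\eta$.

(b) For each fixed $\kappa\in\mathcal K^M$, a standard Gaussian $g\in\R^M$ satisfies $\Psi_\kappa(y)\ge\ip gy-\eta(1+\|y\|)$ for all $y$, with probability tending to one uniformly in $\kappa$.

To prove (a), take $J$ so large that $\E(B-B^{(J)})^2$ is small. Let $q_l$ be the $l/J$ quantile of $\nu$, and set $\kappa_1=0$ and $\kappa_{l+1}-\kappa_l=(g_{l+1}-g_l)q_l$. On $[q_{l-1},q_l]$ the maximum in $\psi_\kappa$ is attained at $l$. Hence $\int\psi_\kappa d\nu=\E[YB^{(J)}]$, which is close to $\varrho(\nu)$ by the Cauchy--Schwarz inequality.

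If $m_2(\nu)\le H^2$, then $|q_l|\le H\sqrt J$, and we round $\kappa$ to a fine finite grid. If $m_2(\nu)>H^2$, we take $\kappa=0$, for which $\int\psi_0d\nu\le g_Jm_2(\nu)/H$. These laws contribute at most $g_JC_0/H$, which is small for large $H$.

To prove (b), choose in each maximum the index of the interval containing the corresponding coordinate of $g$. The terms involving $\kappa$ are then independent, bounded and centered, so their average is $o(1)$.

\subsection{Proof of Lemma~\ref{lem:coupling}}

The vectors $a$ and $b$ are dependent only through the component of $b$ along $\bar X$. Resampling that component changes $b$ by $o(1)$ and makes $a$, $b$ and $W^0$ independent. Take $K$ runs with the same $W^0$. By self-averaging,
\[
\|x^i\|=u+o(1),\qquad \ip{x^i}{x^l}=o(1)\ \ (i\ne l),\qquad \ip{b^i}{x^i}=s+o(1).
\]

\emph{Gaps.} Put $\vartheta=\sqrt\eps/u$, $\lambda=\sqrt{1+\vartheta^2}$ and $y=\Xi^0x/u+\vartheta a$. Let $\nu_j$ be the law of $y_j$ given $W^0$. Couple $y_j$ monotonically to $B_j$ given $W^0$, so that $B_j$ is standard Gaussian and independent of $W^0$. Then, up to $o(1)$,
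\[
Q:=\E_0\|y-\lambda B\|^2=\E_0\|y\|^2-\frac{2\lambda}N\sum_j\varrho(\nu_j)+\alpha\lambda^2 .
\]
Fix $\beta$ and $\eta_1>0$, and put $\rho=\sqrt{1+\beta^2}-\beta s/u$. Suppose that $Q\ge(\rho+2\eta_1)^2$ with probability bounded away from zero. Take $C_0$ large and $\eta$ much smaller than $\eta_1^2$. For $\kappa\in\mathcal K^M$ define
\[
Y_\kappa=\{y:\ \|y\|^2\le C_0,\ \ \|y\|^2-2\lambda\Psi_\kappa(y)+\alpha\lambda^2\ge(\rho+\eta_1)^2\}.
\]
By (b), $\E\dist(\lambda g,Y_\kappa)\ge\rho+\eta_1/2$ for every nonempty $Y_\kappa$. By (a) and the Poincar\'e inequality given $W^0$, there is a $\kappa$, depending on $W^0$, for which all of $y^1,\dots,y^K$ lie in $Y_\kappa$. This happens with probability bounded away from zero.

Apply Lemma~\ref{lem:frames} with $A=\Xi^0$, with $T$ the unit sphere, and with the vectors $x^i/\|x^i\|$. The left side of~\eqref{eq:frames} is $-\beta s/u+o(1)$. Since $w(T)\le1$, the right side is at least $-\beta s/u+\eta_1/2-\eta$. This is a contradiction.

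Since $Q$ has bounded moments, $\E Q\le\rho^2$ in the limit. The infimum of $\rho^2$ over $\beta$ is $1-s^2/\tau$. Multiplying by $\tau$ gives
\[
\E\|\Xi^0x+\sqrt\eps\,a-\sqrt t\,B\|^2\le\tau-s^2=t(1-r).
\]
The first relation in~\eqref{eq:exp} now gives the bound on $U$.

\emph{Forces.} There is nothing to prove if $v\to0$. Otherwise let $\nu_j$ be the law of $z_j=(f_j-\bar f_j)/v$ given $W^0$, and couple $z_j$ monotonically to $\tilde B_j$. Suppose that $N^{-1}\sum_j\varrho(\nu_j)\le\varrho_0$ with probability bounded away from zero. Define
\[
T_\kappa=\{z:\ \|z\|=1,\ \Psi_\kappa(z)\le\varrho_0+2\eta\}.
\]
By (b), $w(T_\kappa)\le\varrho_0+5\eta$. By (a) and self-averaging, the $K$ normalized vectors $z^i$ are nearly orthogonal and lie in a common $T_\kappa$, with probability bounded away from zero.

Lemma~\ref{lem:frames}, with $A=(\Xi^0)^T$, $\vartheta=\beta=0$ and $Y=\{0\}$, shows that the average of $\|(\Xi^0)^Tz^i\|$ is at least $1-\varrho_0-7\eta$. By~\eqref{eq:exp} this average is at most $Cu/v$. Since $\eta$ is arbitrary, $\varrho_0\ge1-Cu/v$. Therefore $\av{z\tilde B}\ge1-Cu/v$. \qed

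\section{Gradient descent at constant pressure}\label{app:gd}

We prove Proposition~\ref{prop:gd}. The dynamics acts on $(X,\sigma)$ with the metric $\|X\|^2+\sigma^2$, uses a small fixed step $\vartheta$, and renormalizes $X$ after each step. It starts from a uniform $X$ and from $\sigma=-p^{-1/2}$.

Consider the event that $\|\Xi\|_{\rm op}\le2+\sqrt\alpha$ and that the Gaussian seed vectors have norms between $1/2$ and $2$. On this event, the result of $n$ steps is Lipschitz in $W$ with a constant independent of $N$. The enthalpy $e_\sigma(X)-p\sigma$ is bounded below, and its sublevel sets are bounded in $\sigma$. Each step lowers it by a fixed multiple of the squared gradient.

So at some deterministic time before $n$, the mean squared gradient is $O(1/n)$. Letting $n\to\infty$ slowly gives force balance and $\ip f\one\to p$. The final margin self-averages, and we replace it by its limit along a subsequence.

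The initial enthalpy is $O(\sqrt p)$, so the final energy is $O(\sqrt p)$. Eq.~\eqref{eq:gordon} gives the Gardner bound in the form of~\cite{St}:
\[
\sqrt{2e}\ge\left[\alpha\,\E(\sigma-B)_+^2\right]^{1/2}-1 .
\]
At $\sigma=0$ the right side is $\sqrt{\alpha/2}-1>0$. So for small $p$ the margin is negative and bounded away from zero.

To reach minima we add kicks, as in perturbed gradient descent~\cite{Jin}. Fix $\eta>0$. Replace $h_-^2/2$ by a convex potential that vanishes for $h\ge\eta$ and whose second derivative is Lipschitz, lies in $[0,1]$, and equals $1$ for $h\le0$. This changes each force by at most $\eta$. Let $\mathcal H$ be the Hessian of the resulting enthalpy.

Suppose that the gradient has norm at most $\rho^2$ and that $\mathcal H$ has at least $\eta N$ eigenvalues below $-\eta$. Displace $X$ by $\rho g$, with $g$ a fresh standard Gaussian vector, and perform $n$ steps. The linearized displacement after $l$ steps is $\rho(1-\vartheta\mathcal H)^lg$. It moves each gap by a Gaussian variable with standard deviation $O_n(\rho)$. Along it, the Taylor remainder of the gradient therefore has norm $O_{n,\eta}(\rho^2)$.

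Since the gradient is Lipschitz, the true trajectory stays within $O_{n,\eta}(\rho^2)$ of the linearized one. The enthalpy thus changes by
\[
\frac{\rho^2}{2N}\,{\rm tr}\left[\mathcal H(1-\vartheta\mathcal H)^{2n}\right]+O_{n,\eta}(\rho^3)+o(1).
\]
The normalized trace is at most $C-\eta^2(1+\vartheta\eta)^{2n}$. Choosing $n$ large and then $\rho\le\eta$ small makes the change at most $-\rho^2$.

Now take a gradient step whenever the gradient exceeds $\rho^2$. Otherwise, kick if $\mathcal H$ has at least $\eta N$ eigenvalues below $-\eta$, and stop if it does not. Each stage lowers the enthalpy by a fixed amount, so the number of stages is bounded. The gradient norm and the spectral distribution of $\mathcal H$ self-average. Along a subsequence, the schedule can therefore be fixed in advance from their limits, and the output is Lipschitz.

Up to a perturbation of bounded rank, $\mathcal H\preceq\mathcal H_{\eta'}$ for every $\eta'\ge\eta$. Letting $\eta\to0$ slowly therefore gives a harmonic protocol that reaches minima.

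For these protocols, Theorem~\ref{th:unsat} gives $c\ge1$, bounded $\sigma$, and $\|f\|=O(p)$. Let $p=p_N\to0$ slowly along a diagonal subsequence. The pair $(X,f/p)$ then satisfies Definition~\ref{def:prot} with unit pressure, and $\|h_-\|\to0$ and $\ip{f/p}{h_+}\to0$. The bound $c\ge1$ passes to the limit because $\{h\le0\}$ is closed. This is a jamming protocol. \qed

\end{document}
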